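\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\spec}{spec}

\title{Minimal detection times for the fault diagnosis of linear
heterodirectional hyperbolic ODE-PDE systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The shortest measurement window is studied on which an additive fault, generated by a signal model, can be identified in a linear heterodirectional hyperbolic ODE-PDE system. The velocities are distinct, the state is unknown, and the $n_-$ waves leaving one boundary are measured. Fischer and Deutscher gave a sufficient rank condition for windows longer than the sum $T_0$ of the slowest transport times in the two directions. Here a necessary and sufficient rank condition is proved for every window length except at most $n_-$ critical times. These depend only on the PDE and its unmeasured boundary, and the minimal detection time of every identifiable fault is one of them. For constant coefficients without integral term, a finite algebraic recursion yields all critical times. For a generic constant in-domain coupling they all equal an explicit time $T_*$, whatever the boundary coupling. For analytic coefficients that satisfy a generic nondegeneracy condition, with an integral term allowed, the largest critical time equals $T_*$. One has $T_*<T_0$ whenever $n_-\ge2$, and $T_*$ can be smaller than the minimal null control time of the dual PDE. In the example of Fischer and Deutscher, the bound $5.5$ is replaced by the sharp value $4.25$.
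\end{abstract}

\section{Introduction}

\subsection{Background and motivation}
Open channels, pipelines and transmission lines are modelled by transport equations running in both directions of an interval, often together with an ODE at one boundary (see, e.g., \cite{BC}). Extending their method \cite{FD20}, Fischer and Deutscher \cite{FD} showed that additive faults in such a system can be computed exactly from the input and the output on a moving window of length $T$. The required filters solve a set of kernel equations. The main result \cite[Thm.~3]{FD} states that these equations are solvable if a rank condition holds and $T>T_0$, where $T_0$ is the sum of the slowest transport times in the two directions. Neither hypothesis is shown to be necessary. The length $T$ is the delay of the diagnosis, and the signal model of the fault has to remain valid for this long. It is therefore of interest to know the smallest possible $T$.

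The closest results concern the null controllability of hyperbolic systems from one boundary. There, the time $T_0$ is due to Russell \cite{Rus}, and Weck \cite{Wec} found the minimal time without in-domain coupling. Coron and Nguyen \cite{CN19,CN21} proved null controllability after the time $T_*$ in \eqref{times} below, provided that certain leading principal minors of the boundary coupling matrix are nonzero. For a boundary coupling of full row rank, Hu and Olive \cite{HO21} determined the minimal time. It does not depend on the in-domain coupling and can be as large as $T_0$. Rank deficient couplings are treated in \cite{HO22,HO25,HO26,HOX}, and \cite{HOs} is a survey. These results deal with the entire distributed state and include neither an ODE nor an integral term. They do not determine the minimal detection time, because a fault may be identifiable in a time in which null controllability fails.

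\subsection{Contribution}
The system class of \cite{FD} is considered, with $n_-$ measurements and an unknown state at the beginning of the window. The following results are obtained.
\begin{enumerate}
\item For the whole class there are critical times $\kappa_1\le\dots\le\kappa_{n_-}\le T_0$, which are independent of the ODE, the signal models and the fault locations. For every other $T$, the kernel equations are solvable if and only if a Kalman-type rank condition holds. Every finite minimal detection time is a critical time (Theorem~\ref{thm:main}). Nonlinear estimators that are bounded near zero cannot be faster (Theorem~\ref{thm:id}).
\item For constant coefficients without integral term, the critical times and the rank conditions are computed with no genericity assumption. They are governed by the Galois group of the dispersion relation (Theorem~\ref{thm:const}). For every boundary coupling and almost every constant in-domain coupling, each identifiable fault has the minimal detection time $T_*$ (Theorem~\ref{thm:gen}).
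\item For smooth coefficients, with an integral term allowed, $\kappa_{n_-}\le T_*$ holds under a nondegeneracy condition that is generic for every boundary coupling. If the coefficients are also analytic, then $\kappa_{n_-}=T_*$ (Theorem~\ref{thm:var}).
\end{enumerate}
In particular, the in-domain coupling generically makes the time of Coron and Nguyen available for fault diagnosis even when their condition on the boundary coupling is violated.

The kernel equations and their parametrization by a boundary trace are taken from \cite{FD}, and Theorem~\ref{thm:id} is an instance of the duality in \cite{DR}. The decoupling of the ODE is of the type used in \cite{DGK}, and the division step in Section~\ref{sec:crit} is familiar from polynomial bases \cite{For}. Triangular decompositions of the boundary coupling are central to \cite{CN19,HO21,HO22}, and derivatives of the coefficients at the reflecting boundary are used in \cite{HO25}. Here such decompositions are carried out over a field of functions of the Laplace variable. The kernels are then constructed by a Birkhoff factorization, as is done for Baker functions in \cite{SW}.

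\subsection{Organization}
Section~\ref{sec:problem} defines the minimal detection time, and Section~\ref{sec:eq} relates it to the kernel equations. Their solvability is characterized in Section~\ref{sec:sol}. The critical times are determined in Section~\ref{sec:times}, and two examples follow in Section~\ref{sec:ex}. The appendix contains the asymptotic analysis for spatially varying coefficients.

\section{Problem formulation}\label{sec:problem}
The plant is
\begin{subequations}\label{sys}
\begin{align}
x'&=\Gamma(z)\dot x+A(z)x+\mathcal Dx+A_0(z)x^-(0,t)+H_1(z)\xi+B_1(z)u,\\
x^+(0,t)&=Q_0x^-(0,t)+H_2\xi+B_2u,\\
x^-(1,t)&=Q_1x^+(1,t)+H_3\xi+B_3u,\\
\dot\xi&=F\xi+Lx^-(0,t)+B_4u,\\
y&=x^-(0,t)+H_4\xi+B_5u,
\end{align}
\end{subequations}
where $z\in(0,1)$ and $(\mathcal Dx)(z)=\int_0^zD(z,\zeta)x(\zeta)\dd\zeta$. The distributed state is $x=\col(x^-,x^+)\in\R^{n_x}$ with $x^\pm\in\R^{n_\pm}$ and $n_\pm\ge1$. The signals $u$ and $y$ are known. The vector $\xi(t)\in\R^{n_\xi}$ stacks the state of the ODE subsystem and the states of the signal models for the faults and disturbances. A scalar fault is thus
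\[
f(t)=c^\top\xi(t),\qquad c\in\R^{n_\xi}\setminus\{0\}.
\]
The system in \cite{FD} has this form between two fault occurrences. No condition is imposed on the spectrum of $F$.

As in \cite{FD}, the real matrices $\Gamma,A,A_0,D$ are of class $C^1$, the matrices $H_1,B_1$ are in $L_2$, and $\Gamma=\diag(\gamma_1,\dots,\gamma_{n_x})$ satisfies
\[
\gamma_{n_-+1}<\dots<\gamma_{n_x}<0<\gamma_1<\dots<\gamma_{n_-}\quad\text{on }[0,1].
\]
Solutions for $L_2$ data are understood along the characteristics, so that $x$ belongs to $C([0,T];L_2(0,1))$ and to $C([0,1];L_2(0,T))$.

With $\theta_j(z)=\int_z^1\gamma_j(\zeta)\dd\zeta$, the \emph{transport times} are $\tau_j=\theta_j(0)$ for $j\le n_-$ and $\sigma_k=-\theta_{n_-+k}(0)$ for $k\le n_+$. Put $\sigma_k=0$ for $k>n_+$. Then $\tau_j$ increases with $j$ and $\sigma_k$ is nonincreasing in $k$. Define
\begin{equation}\label{times}
T_0=\tau_{n_-}+\sigma_1,\qquad T_*=\max_{1\le k\le n_-}(\tau_k+\sigma_k).
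\end{equation}
One has $T_0/2\le T_*\le T_0$, and $T_*<T_0$ if $n_-\ge2$.

The fault is \emph{identifiable in time $T$} if there is a map $\mathcal A:(L_2(0,T))^{n_-}\to\R$, bounded in a neighbourhood of zero, such that $f(T)=\mathcal A(y)$ for all solutions of \eqref{sys} on $[0,T]$ with $u=0$. The map need not be linear. Its boundedness only excludes that arbitrarily small measurements produce arbitrarily large estimates. As in \cite{FD}, the state at the beginning of the window is arbitrary. The \emph{minimal detection time} $T_{\min}(c)$ is the infimum of these $T$, and the fault is \emph{identifiable} if $T_{\min}(c)<\infty$. The problem is to decide identifiability and to find $T_{\min}(c)$.

\section{Fault diagnosis equation}\label{sec:eq}
For a single fault, the \emph{kernel equations} of \cite{FD} consist of the system
\begin{subequations}\label{ker}
\begin{align}
m'&=-\Gamma\dot m-A^\top m-\mathcal D^*m,\label{ker:pde}\\
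m^+(1,\tau)&=-Q_1^\top m^-(1,\tau),\label{ker:bc}\\
n&=m^-(0,\tau)+Q_0^\top m^+(0,\tau)+\textstyle\int_0^1A_0^\top m\dd z+L^\top\eta,\label{ker:n}\\
\dot\eta&=F^\top\eta+\textstyle\int_0^1H_1^\top m\dd z+H_2^\top m^+(0,\tau)-H_3^\top m^-(1,\tau)-H_4^\top n\label{ker:ode}
\end{align}
\end{subequations}
on $\tau\in(0,T)$, where $(\mathcal D^*m)(z)=\int_z^1D^\top(\zeta,z)m(\zeta)\dd\zeta$, together with
\begin{equation}\label{ie}
m(\cdot,0)=0,\quad\eta(0)=c,\qquad m(\cdot,T)=0,\quad\eta(T)=0.
\end{equation}
The input $n\in(L_2(0,T))^{n_-}$ is free.

For solutions of \eqref{sys} and \eqref{ker}, an integration by parts in $z$ gives
\begin{equation}\label{dual}
\frac{\mathrm d}{\mathrm d\tau}\Big(\int_0^1m^\top(z,\tau)\Gamma(z)x(z,t-\tau)\dd z-\eta^\top(\tau)\xi(t-\tau)\Big)
=n^\top(\tau)y(t-\tau)+m_B^\top(\tau)u(t-\tau)
\end{equation}
with $m_B=\int_0^1B_1^\top m\dd z+B_2^\top m^+(0,\cdot)-B_3^\top m^-(1,\cdot)+B_4^\top\eta-B_5^\top n$. This holds for regular solutions and extends to $L_2$ data by density. Under \eqref{ie}, integration over $[0,T]$ produces the \emph{fault diagnosis equation} of \cite{FD},
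\begin{equation}\label{fde}
f(t)=\int_0^T\big(n^\top(\tau)y(t-\tau)+m_B^\top(\tau)u(t-\tau)\big)\dd\tau.
\end{equation}

Conversely, let the fault be identifiable in time $T$. Scaling the solutions shows that $|f(T)|\le C\|y\|_{L_2}$ for $u=0$. Hence, by the Riesz representation theorem, there is an $n\in L_2$ with $f(T)=\int_0^Tn^\top(\tau)y(T-\tau)\dd\tau$. Solve \eqref{ker} with this input and the initial values in \eqref{ie}. Then \eqref{dual} with $t=T$ yields $\int_0^1m^\top(z,T)\Gamma x(z,0)\dd z=\eta^\top(T)\xi(0)$ for all $x(\cdot,0)$ and $\xi(0)$. The end conditions in \eqref{ie} follow, which proves the next statement.

\begin{thm}[Fault identification]\label{thm:id}
The fault is identifiable in time $T$ if and only if the kernel equations \eqref{ker}, \eqref{ie} are solvable. In this case it is given by \eqref{fde}.
\end{thm}

A bounded disturbance can be regarded as an unknown component $u_i$ with $|u_i|\le\delta_i$. It contributes at most $\delta_i\|m_{B,i}\|_{L_1}$ to \eqref{fde}. The threshold test of \cite[Thm.~2]{FD} therefore applies to all kernels constructed below.

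\section{Solvability of the kernel equations}\label{sec:sol}
Introduce the trace $\chi=m^-(1,\cdot)$ and $V=\col(I,-Q_1^\top)$, so that \eqref{ker:bc} reads $m(1,\cdot)=V\chi$.

\subsection{Decoupling of the ODE subsystem}
Let $\tilde F=(F-LH_4)^\top$, and let $\Pi(z)\in\R^{n_x\times n_\xi}$ be the unique $H^1$-solution of the linear Volterra initial value problem
\begin{equation}\label{Pi}
\Pi'=\Gamma\Pi\tilde F^\top+A\Pi+\mathcal D\Pi+H_1-A_0H_4,\qquad\Pi(0)=\col(-H_4,\,H_2-Q_0H_4).
\end{equation}
After $n$ is eliminated by \eqref{ker:n}, equation \eqref{ker:ode} becomes
\[
\dot\eta=\tilde F\eta+\int_0^1(H_1-A_0H_4)^\top m\dd z+\Pi^\top(0)m(0,\cdot)-H_3^\top\chi.
\]
By \eqref{ker:pde}, \eqref{ker:bc}, \eqref{Pi} and an integration by parts, $\int_0^1\Pi^\top\Gamma m\dd z$ satisfies the same equation with $\Pi^\top(1)V$ in place of $H_3^\top$. Thus the equation for $\eta$ is equivalent to
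\[
\dot{\tilde\eta}=\tilde F\tilde\eta+W\chi,\qquad
\tilde\eta=\eta-\int_0^1\Pi^\top\Gamma m\dd z,\qquad W=\Pi^\top(1)V-H_3^\top.
\]
Consequently, the kernel equations are solvable if and only if \eqref{ker:pde}, \eqref{ker:bc} have a solution that vanishes at $\tau=0$ and $\tau=T$ and satisfies
\begin{equation}\label{moment}
c=-\int_0^T\e^{-\tilde F\tau}W\chi(\tau)\dd\tau=-\mathcal I[\check\chi],\qquad
\mathcal I[\psi]=\frac1{2\pi\ii}\oint(sI-\tilde F)^{-1}W\psi(s)\dd s.
\end{equation}
Here $\check\chi(s)=\int\chi(\tau)\e^{-s\tau}\dd\tau$, and the contour consists of small circles around $\spec\tilde F$. For a scalar function $h$ that is holomorphic near $\spec\tilde F$,
\begin{equation}\label{calc}
\mathcal I[h\psi]=h(\tilde F)\,\mathcal I[\psi],
\end{equation}
because $(h(s)I-h(\tilde F))(sI-\tilde F)^{-1}$ is holomorphic there.

\subsection{Parametrization of the PDE subsystem}
Let $\Psi(z,s)\in\C^{n_x\times n_-}$ solve
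\[
\Psi'=-(s\Gamma+A^\top)\Psi-\mathcal D^*\Psi,\qquad\Psi(1,s)=V.
\]
It is entire in $s$. From now on $\|\cdot\|$ is the maximum norm with respect to $z$. An entire function $\psi:\C\to\C^{n_-}$ is called \emph{$T$-bounded} if, for some $C$ and $N$,
\begin{equation}\label{Tb}
\|\Psi(\cdot,s)\psi(s)\|\le C(1+|s|)^N\max(1,\e^{-T\Re s}).
\end{equation}
Let $\mathcal X_T$ be the space of entire $\psi$ for which there are $0<t_1<t_2<T$ such that, for every $N$,
\begin{equation}\label{XT}
\|\Psi(\cdot,s)\psi(s)\|\le C_N(1+|s|)^{-N}\max(\e^{-t_1\Re s},\e^{-t_2\Re s}).
\end{equation}
Since $\Psi(1,s)=V$, the function $\psi$ obeys the same bound. The following properties hold.
\begin{enumerate}
\item[(P1)] If $\psi\in\mathcal X_T$, then by the Paley--Wiener theorem $\Psi\psi$ is the Laplace transform of a complex $C^1$-solution of \eqref{ker:pde}, \eqref{ker:bc}. This solution is smooth in $\tau$, vanishes for $\tau\notin[t_1,t_2]$, and has $\check\chi=\psi$.
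\item[(P2)] If a solution of \eqref{ker:pde}, \eqref{ker:bc} on $[0,T]$ vanishes at both end times, then its Laplace transform is $\Psi\check\chi$. Hence $\check\chi$ is $T$-bounded.
\item[(P3)] If $\psi$ is $T$-bounded, $T'>T$ and $\varphi\in C_c^\infty(0,T'-T)$, then $\check\varphi\psi\in\mathcal X_{T'}$. A sufficiently narrow bump $\varphi$ has $\check\varphi\ne0$ on any prescribed finite set.
\item[(P4)] The space $\mathcal X_T$ is closed under multiplication by polynomials. If $\psi\in\mathcal X_T$ and $\psi(\lambda)=0$, then $\psi/(s-\lambda)\in\mathcal X_T$.
\end{enumerate}

Apply the variation of constants formula to $\Psi$ and divide by the weight $\e^{\theta_{n_-}(z)\Re s}$ if $\Re s\ge0$, or by $\e^{\theta_{n_-+1}(z)\Re s}$ if $\Re s\le0$. Both weights are nonincreasing in $z$, so $\mathcal D^*$ remains uniformly bounded. Gronwall's inequality gives $\|\Psi\|\le C\max(\e^{\tau_{n_-}\Re s},\e^{-\sigma_1\Re s})$. Therefore,
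\begin{equation}\label{T0b}
\text{the columns of }\e^{-s\tau_{n_-}}I\text{ are $T_0$-bounded.}
\end{equation}

\subsection{Critical times and rank condition}\label{sec:crit}
Consider the subspaces and the integer
\[
\mathcal Z_T(s)=\{\psi(s):\psi\in\mathcal X_T\}\subset\C^{n_-},\qquad\rho(T)=\max_{s\in\C}\dim\mathcal Z_T(s).
\]
The dimension of $\mathcal Z_T(s)$ does not in fact depend on $s$. To see this, choose a matrix $X$ with $\rho(T)$ columns in $\mathcal X_T$ and a maximal minor $\Delta\not\equiv0$. Let $\Sigma\subset\C$ be finite. If $X(\lambda)a=0$ with $\lambda\in\Sigma$ and $a_k\ne0$, replace the $k$th column by $Xa/(s-\lambda)$, which is allowed by (P4). This changes $\Delta$ into $a_k\Delta/(s-\lambda)$. As $\Delta$ has finitely many zeros in $\Sigma$, counted with multiplicity, the procedure stops. The resulting $X$ has full column rank on $\Sigma$. Hence $\dim\mathcal Z_T(s)=\rho(T)$ for all $s$.

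The spaces $\mathcal Z_T(s)$ increase with $T$. They can therefore change only at the \emph{critical times}
\[
\kappa_r=\inf\{T>0:\rho(T)\ge r\},\qquad r=1,\dots,n_-.
\]
By \eqref{T0b} and (P3), $\kappa_{n_-}\le T_0$.

Let $Z(s)$ be any basis matrix of $\mathcal Z_T(s)$ that is holomorphic near $\spec\tilde F$, and set
\begin{equation}\label{kal}
W_T=\mathcal I[Z],\qquad
\mathcal K_T=[\,W_T\ \ \tilde FW_T\ \cdots\ \tilde F^{n_\xi-1}W_T\,],\qquad
\mathcal C_T=\im\mathcal K_T,
\end{equation}
with $\mathcal C_T=\{0\}$ if $\rho(T)=0$. By \eqref{calc}, $\mathcal C_T$ is the set of all $\mathcal I[Zh]$ with vectors $h$ holomorphic near $\spec\tilde F$, and polynomial vectors $h$ already give all of it. The first description shows that $\mathcal C_T$ is independent of $Z$ and contains $\mathcal I[\mathcal X_T]$. The second one, applied to $Z=X$ with $\Sigma=\spec\tilde F$, gives the reverse inclusion. Thus $\mathcal C_T=\mathcal I[\mathcal X_T]$.

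If $c\in\mathcal C_T$, then (P1) and taking real parts provide a solution of \eqref{moment}. Conversely, let the kernel equations be solvable on $[0,T]$ and let $T'>T$. By (P2), (P3) and \eqref{calc},
\[
\check\varphi(\tilde F)c=-\mathcal I[\check\varphi\check\chi]\in\mathcal C_{T'}
\]
with an invertible $\check\varphi(\tilde F)$. Since $\mathcal C_{T'}$ is $\tilde F$-invariant, $c\in\mathcal C_{T'}$ follows. If $T$ is not critical, then $\mathcal C_{T'}=\mathcal C_T$ for $T'$ close to $T$.

For $T>\kappa_{n_-}$ one can take $Z=I$, so that $W_T=W$. If $c\notin\mathcal C_T$ in this case, there is a real $\xi^0$ with $c^\top\xi^0\ne0$ such that $\xi(t)=\e^{\tilde F^\top t}\xi^0$ satisfies $W^\top\xi\equiv0$. By \eqref{Pi}, this $\xi$ and $x=\Pi\xi$ solve \eqref{sys} for all $t\in\R$ with $u=0$ and $y=0$.

Finally, consider $n_-$ constant actuator faults, i.e., $H_3=I$ and vanishing $F,L,H_1,H_2,H_4$. Then $\Pi=0$, $W=-I$ and $\mathcal C_T=\mathcal Z_T(0)$. This space is invariant under complex conjugation and grows at each critical time. Altogether, the following theorem has been proved.

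\begin{thm}[Solvability of the kernel equations]\label{thm:main}
The critical times $\kappa_1\le\dots\le\kappa_{n_-}\le T_0$ depend only on $\Gamma,A,D$ and $Q_1$.
\begin{enumerate}
\item[(i)] If $T$ is not a critical time, the kernel equations \eqref{ker}, \eqref{ie} are solvable if and only if
\begin{equation}\label{rank}
\rank[\,\mathcal K_T\ \ c\,]=\rank\mathcal K_T.
\end{equation}
They then have a solution with $m\in C^1$ and $n\in C^\infty$. The space $\mathcal C_T=\im\mathcal K_T$ changes only at critical times.
\item[(ii)] For $T>\kappa_{n_-}$ one can take $W_T=W$. If \eqref{rank} fails for such $T$, then \eqref{sys} has a solution on $t\in\R$ with $u\equiv0$, $y\equiv0$ and $f\not\equiv0$.
\item[(iii)] The minimal detection time $T_{\min}(c)=\inf\{T:c\in\mathcal C_T\}$ is a critical time or infinite. Every critical time is the minimal detection time of some linear combination of constant actuator faults.
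\end{enumerate}
\end{thm}

By (ii), identifiability is decided by one integration of \eqref{Pi}. No backstepping kernel is needed.

\section{Determination of the critical times}\label{sec:times}

\subsection{Growth estimates and factorization}
The analysis uses matrices $R_-(s)\in\C^{n_-\times n_-}$ and $R_+(s)\in\C^{n_+\times n_-}$, whose rows give the amplitudes of the individual waves. They satisfy $R_-=I+O(1/s)$, $R_+=-Q_1^\top+O(1/s)$ and, for large $|s|$ and all $a\in\C^{n_-}$,
\begin{equation}\label{E}
\|\Psi(\cdot,s)a\|\asymp
\begin{cases}
|a|+\max_j|\e^{s\tau_j}(R_-a)_j|,&\Re s\ge0,\\
|a|+\max_k|\e^{-s\sigma_k}(R_+a)_k|,&\Re s\le0.
\end{cases}
\end{equation}
The symbol $\asymp$ denotes two-sided bounds with constants independent of $s$ and $a$. Such matrices are constructed below. Three tools will be used, all for large $|s|$.

\medskip\noindent\emph{(T1) Windows that are too short.}
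Let $\psi\in\mathcal X_T$, let $\tau_j+\sigma_k\ge T$, and let $w(s)$ be a polynomially bounded row. Suppose that $w\psi$ is a linear combination of the $(R_-\psi)_i$, $i\ge j$, with polynomially bounded coefficients. If $k\le n_+$, suppose that it is also such a combination of the $(R_+\psi)_i$, $i\le k$. Then \eqref{XT} and the lower bound for $\|\Psi a\|$ in \eqref{E} give
\[
|w\psi|\le C\e^{-(t_1+\tau_j)\Re s}\quad(\Re s\ge0),\qquad
|w\psi|\le C\e^{-(t_2-\sigma_k)\Re s}\quad(\Re s\le0).
\]
Here $t_2-\sigma_k<t_1+\tau_j$. With the midpoint $t_0$ of these two numbers, there is thus an $\varepsilon>0$ such that
\begin{equation}\label{excl}
|\e^{st_0}w(s)\psi(s)|\le C\e^{-\varepsilon|\Re s|}.
\end{equation}

\medskip\noindent\emph{(T2) Admissible directions.}
Let $a(s)$ be polynomially bounded and let $T\ge\tau_j+\sigma_k$. By \eqref{E}, the function $\e^{-s\tau_j}a(s)$ satisfies the bound \eqref{Tb} in $\Re s\ge0$ if $(R_-a)_i=0$ for all $i>j$. It satisfies \eqref{Tb} in $\Re s\le0$ if $(R_+a)_i=0$ for all $i\le\min(k-1,n_+)$.

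\medskip\noindent\emph{(T3) Removal of singularities.}
Birkhoff's theorem \cite{Bir} states that a square matrix $Y$, holomorphic and invertible for $\varrho<|s|<\infty$, factors as $Y=EY_\infty$. Here $E$ is entire and invertible, and $Y_\infty^{\pm1}$ have at most a pole at infinity. Let $Z$ be a polynomial $n_-\times r$ matrix of rank $r$, and suppose that the columns of $ZY$ satisfy \eqref{Tb} for large $|s|$. Then the columns of the entire matrix $ZE=ZYY_\infty^{-1}$ are $T$-bounded, and (P3) gives $\kappa_r\le T$.

\subsection{Constant coefficients}
Let $\Gamma$ and $A$ be constant and $D=0$. For large $|s|$, the matrix $s\Gamma+A$ has simple eigenvalues $\mu_j=s\gamma_j+O(1)$. Its eigenvectors $\ell_j=e_j+O(1/s)$ are normalized by $e_j^\top\ell_j=1$, where $e_j$ is the $j$th unit vector. Let $R_-$ consist of the first $n_-$ and $R_+$ of the last $n_+$ of the rows $\ell_j^\top V$. The estimate \eqref{E} follows from $\ell_j^\top\Psi=\e^{(1-z)\mu_j}\ell_j^\top V$.

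The entries of $R_\pm$ lie in the splitting field $\K=\C(s,\mu_1,\dots,\mu_{n_x})$ of
\[
P(s,\mu)=\det(\mu I-s\Gamma-A).
\]
All elements of $\K$ are meromorphic at infinity. The Galois group $G$ of $\K$ over $\C(s)$ coincides with the monodromy group, i.e., its elements are the analytic continuations along closed paths (see, e.g., \cite{Har}). Introduce the two flags
\begin{align*}
\mathcal E_j&=\{a\in\K^{n_-}:(R_-a)_i=0\text{ for }i>j\},&&0\le j\le n_-,\\
\mathcal F_k&=\{a\in\K^{n_-}:(R_+a)_i=0\text{ for }i<k\},&&1\le k\le n_++1,
\end{align*}
and, for given $T$, the recursion
\begin{equation}\label{rec}
\mathcal V^0=\K^{n_-},\qquad
\mathcal V^{l+1}=\bigcap_{g\in G}g\Big(\sum_{\tau_j+\sigma_k<T}\mathcal V^l\cap\mathcal E_j\cap\mathcal F_k\Big).
\end{equation}
The sum runs over $1\le j\le n_-$ and $1\le k\le n_++1$. The sequence decreases and reaches a limit $\mathcal V_T$ after at most $n_-$ steps. Since $\mathcal V_T$ is $G$-invariant, its reduced echelon basis is fixed by $G$ and is therefore rational in $s$. By the Smith form, $\mathcal V_T$ has a polynomial basis matrix $Z_T(s)=\sum_iZ_{T,i}s^i$ of full column rank for every $s\in\C$. It is now shown that $\mathcal Z_T(s)=\im Z_T(s)$.

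\medskip\noindent\emph{The inclusion $\mathcal Z_T\subset\im Z_T$.}
Say that $\psi\in\mathcal X_T$ takes values in a subspace of $\K^{n_-}$ if $w\psi=0$ for large $|s|$ whenever the row $w\in\K^{1\times n_-}$ annihilates this subspace. Suppose that $\psi$ takes values in $\mathcal V^l$.

Any two flags admit a common adapted basis (this is the Bruhat decomposition). Thus $\mathcal V^l$ has a basis such that each $\mathcal V^l\cap\mathcal E_j$ and each $\mathcal V^l\cap\mathcal F_k$ is spanned by a subset of it. Take a basis vector $v$ that does not lie in the sum in \eqref{rec}. Let $j$ be the smallest index with $v\in\mathcal E_j$ and $k$ the largest index with $v\in\mathcal F_k$. Then $\tau_j+\sigma_k\ge T$.

Let $w$ be a row with $wv=1$ that annihilates the other basis vectors. It vanishes on $\mathcal V^l\cap\mathcal E_{j-1}$, so on $\mathcal V^l$ it agrees with a $\K$-linear combination of the rows $i\ge j$ of $R_-$. If $k\le n_+$, it vanishes on $\mathcal V^l\cap\mathcal F_{k+1}$ and likewise agrees with a combination of the rows $i\le k$ of $R_+$. Hence \eqref{excl} holds in a punctured neighbourhood of infinity. The function $\e^{st_0}w\psi$ is then holomorphic at infinity and exponentially small on the real axis, so that $w\psi=0$.

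This shows that $\psi$ takes values in the sum in \eqref{rec}. Because $\psi$ is entire, analytic continuation turns a relation $w\psi=0$ into $g(w)\psi=0$ for every $g\in G$. The annihilator of an intersection is the sum of the annihilators, so $\psi$ takes values in $\mathcal V^{l+1}$. By induction, $\psi(s)\in\im Z_T(s)$ for large $|s|$. The identity theorem, applied to the minors of $[\,Z_T\ \ \psi\,]$, extends this to all $s$.

\medskip\noindent\emph{Equality of the dimensions.}
Let $r=\dim\mathcal V_T\ge1$. As a fixed point of \eqref{rec}, $\mathcal V_T$ has a basis of vectors $v_i\in\mathcal E_{j_i}\cap\mathcal F_{k_i}$ with $\tau_{j_i}+\sigma_{k_i}<T$. The matrix with the columns $\e^{-s\tau_{j_i}}v_i$ equals $Z_TY$, where $Y$ is holomorphic and invertible for large $|s|$. By (T2) and (T3), $\kappa_r\le\max_i(\tau_{j_i}+\sigma_{k_i})<T$. Thus $\rho(T)\ge r$, and the proof of the following theorem is complete.

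\begin{thm}[Constant coefficients]\label{thm:const}
Let $\Gamma$ and $A$ be constant, $D=0$ and $Q_1$ arbitrary. Then $\mathcal Z_T(s)=\im Z_T(s)$ for all $s\in\C$ and $T>0$. Consequently,
\[
\kappa_r=\inf\{T:\dim\mathcal V_T\ge r\}\in\{\tau_j+\sigma_k:1\le j\le n_-,\ 1\le k\le n_++1\},
\]
and one can take $W_T=\sum_i\tilde F^iWZ_{T,i}$ in \eqref{kal}.
\end{thm}

\subsection{Generic constant couplings}
The discriminant $d(s)=\prod_{i<j}(\mu_i-\mu_j)^2$ of $P$ is a polynomial of degree $n_x(n_x-1)$ whose leading coefficient does not depend on $A$. It has only simple zeros unless $A$ lies in an algebraic subset of $\R^{n_x\times n_x}$.

This subset is proper. Indeed, take $A$ with all off-diagonal entries equal to $\epsilon$ and with a diagonal for which the points $s_{ij}=(A_{jj}-A_{ii})/(\gamma_i-\gamma_j)$, $i<j$, are distinct. By first-order perturbation theory, $\epsilon^{-2}d(s_{ij}+\epsilon t)$ tends locally uniformly to a nonzero multiple of $(\gamma_i-\gamma_j)^2t^2+4$ as $\epsilon\to0$. For small $\epsilon\neq0$ there are thus two simple zeros near each $s_{ij}$, which accounts for all zeros.

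Assume now that $d$ has only simple zeros. Then $P$ is irreducible, since the resultant of two factors would be a nonconstant polynomial whose square divides $d$. A local monodromy cycle of length $q$ contributes at least $q-1$ to the order of a zero of $d$. Hence $G$ is transitive and generated by transpositions, so it is the full symmetric group.

This allows the uniform position argument from the theory of curves (see \cite[Ch.~III]{ACGH}). If $Z$ is a polynomial $n_-\times r$ matrix of rank $r$, then the $n_x$ rows $\ell_i^\top VZ$ have rank $r$. The group $G$ permutes them arbitrarily, up to nonzero factors. Therefore,
\begin{equation}\label{unif}
\text{any $r$ of the rows $\ell_i^\top VZ$ are linearly independent over $\K$.}
\end{equation}

Suppose that $r=\dim\mathcal V_T\ge1$ and that $\tau_{n_--r+i}+\sigma_i\ge T$ for some $1\le i\le r$. Every term of the sum in \eqref{rec} then has $j<n_--r+i$ or $k>i$. Thus
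\[
\mathcal V_T\subset(\mathcal V_T\cap\mathcal E_{n_--r+i-1})+(\mathcal V_T\cap\mathcal F_{i+1}),
\]
where the second summand is absent if $i>n_+$. By \eqref{unif} the summands have the dimensions $i-1$ and $r-i$, which is a contradiction. Hence $T>\tau_{n_--r+i}+\sigma_i$ for all $i\le r$. The choice $i=\min(k,r)$ gives $T>\tau_k+\sigma_k$ for every $k\le n_-$, so that $T>T_*$.

Conversely, let $T>T_*$. The space $\mathcal E_j\cap\mathcal F_{\min(j,n_++1)}$ is defined by at most $n_--1$ rows. By \eqref{unif} with $Z=I$, it contains a vector outside $\mathcal E_{j-1}$. These vectors, for $j=1,\dots,n_-$, form a basis, and so $\mathcal V_T=\K^{n_-}$. This establishes the generic value.

\begin{thm}[Generic minimal detection time]\label{thm:gen}
Let $\Gamma$ and $A$ be constant and $D=0$. Assume that $d(s)$ has only simple zeros, which holds for all $A$ outside a proper algebraic set. Then, for every $Q_1$,
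\[
\kappa_1=\dots=\kappa_{n_-}=T_*.
\]
In particular, $T_{\min}(c)=T_*$ for every identifiable fault.
\end{thm}

For comparison, let $\Gamma=\diag(\epsilon,1,-1,-\epsilon)$ with $0<\epsilon<1$, and let $Q_1$ be antidiagonal and invertible. By \cite{HO21} (see also \cite[Cor.~4.2]{HOs}), the PDE \eqref{ker:pde}, \eqref{ker:bc} with $D=0$ and the control $m^-(0,\cdot)$ has the minimal null control time $T_0=2$ for every $A$. For almost every constant $A$, however, the minimal detection time is $1+\epsilon$.

\subsection{Spatially varying coefficients}
Let $\Gamma,A$ and $D$ be of class $C^\infty$. The scaling $x_i\mapsto\exp(\int_z^1A_{ii})x_i$ achieves $A_{ii}=0$. It changes neither $\mathcal X_T$, nor $Q_1$, nor the off-diagonal entries of $A(1)$, and it is assumed from now on.

The eigenvectors are replaced by formal series $\sum_{k\ge0}\ell_j^k(z)s^{-k}$. They are defined by $\ell_j^0=e_j$, by $e_j^\top\ell_j^k(1)=0$ for $k\ge1$, and by
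\begin{equation}\label{formal}
(\Gamma-\gamma_jI)\ell_j^{k+1}=(\ell_j^k)'-A\ell_j^k-\sum_{i=0}^{k-1}
\bigg[\Big(-\frac1{\gamma_j(\zeta)}\partial_\zeta\Big)^i\frac{D(z,\zeta)\ell_j^{k-1-i}(\zeta)}{\gamma_j(\zeta)}\bigg]_{\zeta=z}
\end{equation}
for $k\ge0$. The $j$th row of \eqref{formal} determines the $j$th entry of $\ell_j^k$, and the other rows determine the other entries of $\ell_j^{k+1}$. In particular, $\ell_j^1(1)=K(1)e_j$, where $K_{ij}=A_{ij}/(\gamma_j-\gamma_i)$ for $i\ne j$ and $K_{ii}=0$.

Collect the formal rows $\sum_k\ell_j^k(1)^\top Vs^{-k}$ in $\mathcal R_-$ for $j\le n_-$ and in $\mathcal R_+$ for $j>n_-$. The \emph{formal reflection matrix} is $\mathcal Q=-\mathcal R_+\mathcal R_-^{-1}$. With $K(1)$ partitioned according to $x^-$ and $x^+$,
\begin{equation}\label{refl}
\mathcal Q^\top=Q_1+\frac1s\big(Q_1K_{++}-K_{--}Q_1+Q_1K_{+-}Q_1-K_{-+}\big)+O(s^{-2}).
\end{equation}
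The system is called \emph{nondegenerate} if the leading principal minors of $\mathcal Q$ of the orders $1,\dots,\min(n_-,n_+)$ are nonzero formal series.

For given $\Gamma$ and $Q_1$, this holds whenever $A(1)$ lies outside a proper algebraic set. Indeed, let a leading block of $Q_1$ have corank $q$. The coefficient of $s^{-q}$ in the corresponding minor is then a nonzero polynomial in the entries of the bracket in \eqref{refl}, and this bracket is a surjective linear function of $A(1)$.

Let $\mathring R_\pm$ be the truncations of $\mathcal R_\pm$ after the term $s^{-N}$, and define
\[
S_{\rm r}=\{|s|>\varrho,\ \Re s>-1\},\quad S_{\rm l}=\{|s|>\varrho,\ \Re s<1\},\quad
S_0=\{|s|\ge\varrho,\ |\arg s-\tfrac\pi2|\le\delta\}.
\]
The next lemma is proved in Appendix~\ref{app}.

\begin{lem}[Wave amplitudes]\label{lem}
Let $N\ge1$ and let $\varrho$ be sufficiently large.
\begin{enumerate}
\item[(i)] There are holomorphic matrices $R_-$ on $S_{\rm r}$ and $R_+$ on $S_{\rm l}$ that satisfy $R_\pm=\mathring R_\pm+O(|s|^{-N})$ and \eqref{E}.
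\item[(ii)] Let $\Gamma,A$ be analytic on $[0,1]$ and $D$ on $[0,1]^2$. For some $\delta\in(0,\pi/2)$ there are holomorphic matrices $R_\pm=\mathring R_\pm+O(|s|^{-N})$ on $S_0$, in general different from those in (i), for which the lower bound for $\|\Psi a\|$ in \eqref{E} holds on $S_0$.
\end{enumerate}
\end{lem}

Assume nondegeneracy. Choose $\nu\ge0$ such that each of the minors has a nonzero term $s^{-q}$ with $q\le\nu$, and take $N=(n_-+1)\nu+1$. If a matrix agrees with the expansion $\mathcal Q$ up to $O(|s|^{-N})$, then its leading principal blocks have inverses of size $O(|s|^\nu)$.

\subsubsection{Construction of kernels for $T>T_*$}
Take $R_\pm$ from Lemma~\ref{lem}(i), and set $Q_{\rm r}=-\mathring R_+\mathring R_-^{-1}$ and $Q_{\rm l}=-R_+\mathring R_-^{-1}$. For each of these matrices $Q$, let $U(Q)$ be the upper unitriangular matrix with the columns
\[
U(Q)e_j=e_j-\col(Q_{[k]}^{-1}q_j,0),\qquad k=\min(j-1,n_+).
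\]
Here $Q_{[k]}$ is the leading $k\times k$ block, $q_j$ contains the first $k$ entries of $Qe_j$, and $U(Q)e_1=e_1$. The first $k$ entries of $QU(Q)e_j$ then vanish. With $\Lambda=\diag(\e^{-s\tau_1},\dots,\e^{-s\tau_{n_-}})$, define
\[
Y_{\rm r}=R_-^{-1}U(Q_{\rm r})\Lambda\quad\text{on }S_{\rm r},\qquad
Y_{\rm l}=\mathring R_-^{-1}U(Q_{\rm l})\Lambda\quad\text{on }S_{\rm l}.
\]
By (T2), their columns satisfy \eqref{Tb} with $T=T_*$ in $\Re s\ge0$ and in $\Re s\le0$, respectively.

On $S_{\rm r}\cap S_{\rm l}$ the matrices $\Lambda^{\pm1}$ are bounded, and
\[
U(Q_{\rm l})^{-1}=O(|s|^{(n_--1)\nu}),\qquad
\mathring R_-R_-^{-1}U(Q_{\rm r})-U(Q_{\rm l})=O(|s|^{2\nu-N}).
\]
Hence $Y_{\rm l}^{-1}Y_{\rm r}=I+J$ with $J=O(1/s)$. Enlarge $\varrho$ so that $|J|\le\frac12$.

The mismatch $J$ is removed by a factorization close to the identity (cf.\ \cite{CG}). On the imaginary axis, let $J_0=J$ for $|s|>\varrho$ and $J_0=0$ otherwise. Then $J_0\in L_2\cap L_\infty$. Let $\mathcal P$ be the orthogonal projection of $L_2(\ii\R)$ onto the Hardy space $H^2$ of the right half-plane. A Neumann series solves
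\[
h_{\rm r}+\mathcal P(J_0h_{\rm r})=-\mathcal PJ_0
\]
in this space. The matrix $h_{\rm l}=(I+J_0)(I+h_{\rm r})-I$ satisfies $\mathcal Ph_{\rm l}=0$, so it belongs to $H^2$ of the left half-plane. For $|s|>\varrho$, the matrices $Y_{\rm r}(I+h_{\rm r})$ and $Y_{\rm l}(I+h_{\rm l})$ have the same boundary values on the axis, attained locally in $L_2$. By Morera's theorem they form a single holomorphic matrix $Y$ on $|s|>\varrho$.

It remains to check that $Y$ is invertible near infinity. The formula $h_{\rm r}=(I+J)^{-1}(h_{\rm l}-J)$ continues $h_{\rm r}$ across the axis and shows that it is square integrable over $S_{\rm r}\cap S_{\rm l}$ with respect to area. By the mean value inequality, $h_{\rm r}\to0$ as $|s|\to\infty$ in $0\le\Re s\le\frac12$. In $\Re s\ge\frac12$ this holds for every $H^2$-function. The same argument applies to $h_{\rm l}$. Thus, for large $|s|$, the matrix $Y$ is invertible and its columns satisfy \eqref{Tb} with $T=T_*$. Now (T3) with $Z=I$ gives $\kappa_{n_-}\le T_*$.

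\subsubsection{Sharpness for analytic coefficients}
Take $R_\pm$ from Lemma~\ref{lem}(ii) and put $Q=-R_+R_-^{-1}$ on $S_0$. Choose $k$ with $T_*=\tau_k+\sigma_k$ and define the row
\[
w=-[\,e_k^\top Q_{[k]}^{-1}\ \ 0\,]R_+\quad\text{if }k\le n_+,\qquad
w=e_k^\top R_-\quad\text{if }k>n_+.
\]
In both cases $w=[\,0\ \cdots\ 0\ \ 1\ \ *\ \cdots\ *\,]R_-$, with the $1$ in position $k$ and polynomially bounded entries $*$. In particular, $|w|$ is bounded away from zero.

By (T1) with $j=k$, every $\psi\in\mathcal X_{T_*}$ satisfies \eqref{excl} on $S_0$. With $\varepsilon'=\varepsilon\tan\delta$, the function $\e^{-\ii\varepsilon's}\e^{st_0}w\psi$ is bounded on the boundary of $S_0$ and of exponential type inside. The sector has an opening less than $\pi$, so this function is bounded by the Phragm\'en--Lindel\"of principle. Hence $(w\psi)(\ii\omega)$ decays exponentially as $\omega\to+\infty$.

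Let $X$ be a square matrix with columns in $\mathcal X_{T_*}$. Since $(\det X)w=wX\operatorname{adj}X$, the function $\det X(\ii\omega)$ also decays exponentially. Moreover, $\det X$ is bounded and holomorphic in the right half-plane. A nonzero function $h$ of this kind satisfies $\int_\R(1+\omega^2)^{-1}\log|h(\ii\omega)|\dd\omega>-\infty$ (see \cite[Ch.~11]{Dur}). Therefore $\det X\equiv0$. This means $\rho(T_*)<n_-$, so that $\kappa_{n_-}\ge T_*$. The two bounds combine as follows.

\begin{thm}[Spatially varying coefficients]\label{thm:var}
Let $\Gamma,A,D$ be of class $C^\infty$ and let the system be nondegenerate. For given $\Gamma$ and $Q_1$, the latter holds for all $A(1)$ outside a proper algebraic set. Then $\kappa_{n_-}\le T_*$, so every identifiable fault is identifiable in every time $T>T_*$. If in addition $\Gamma,A$ are analytic on $[0,1]$ and $D$ on $[0,1]^2$, then $\kappa_{n_-}=T_*$.
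\end{thm}

\section{Examples}\label{sec:ex}

\paragraph{The $4\times4$ system of \cite{FD}.}
This system has
\[
\Gamma=\diag\big(z+1,\ 3-\tfrac z2,\ \tfrac z2-3,\ -\tfrac12\big),\qquad
Q_1=\begin{bmatrix}0&\frac12\\1&0\end{bmatrix},
\]
and an analytic kernel $D$. The nonzero entries of $A$ are $A_{13}=A_{23}=A_{32}=A_{42}=1/(z-2)$. The transport times are $\tau_1=1.5$, $\tau_2=\sigma_1=2.75$ and $\sigma_2=0.5$. Thus $T_0=5.5$ and $T_*=4.25$.

The first leading minor of $Q_1$ vanishes, so the condition of \cite{CN19,CN21} fails. However, $K_{13}(1)=2/9$ and $K_{42}(1)=-1/3$, and \eqref{refl} gives
\[
\mathcal Q_{11}=-\frac7{18s}+O(s^{-2}),\qquad\det\mathcal Q=-\frac12+O(s^{-1}).
\]
The system is nondegenerate, and $\kappa_2=4.25$ by Theorem~\ref{thm:var}. The three faults that are found to be identifiable in \cite{FD} can therefore be identified for every $T>4.25$.

No $T<4.25$ serves for all three. One of them is a ramp $c_2^\top\xi$ and another is a constant $c_3^\top\xi$, so $\tilde Fc_2$ and $c_3$ are independent vectors in $\ker\tilde F$. If both faults were identifiable in time $T$, these vectors would lie in $\mathcal C_{T'}$ for $T<T'<\kappa_2$. But $W_{T'}$ has at most one column. Hence $\mathcal C_{T'}$ is a cyclic subspace of $\tilde F$ and meets $\ker\tilde F$ in dimension at most one.

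\paragraph{A $3\times3$ system with two critical times.}
Let $\Gamma=\diag(1,2,-3)$, $Q_1=\col(1,0)$, $D=0$ and $A=\alpha e_2e_3^\top+\beta e_3e_2^\top$. Then $T_0=5$, $T_*=4$ and
\[
R_+=\Big[-1\quad\frac\alpha{\mu_3-2s}\Big],\qquad
\mu_3=-\tfrac12\big(s+\sqrt{25s^2+4\alpha\beta}\,\big).
\]
Since $\K^2=\mathcal E_1\oplus\mathcal F_2$, the recursion \eqref{rec} gives $\mathcal V_T=\{0\}$ for $T\le2$ and $\mathcal V_T=\K^2$ for $T>4$. For $2<T\le4$ it gives the line $\ker R_+$ if this line is rational in $s$, and $\{0\}$ otherwise. For two constant actuator faults $f_1,f_2$ one has $\mathcal C_T=\im Z_T(0)$, with the following results.
\begin{center}
\begin{tabular}{lcccc}
\hline
coupling&$Z_T$ for $2<T\le4$&$(\kappa_1,\kappa_2)$&$T_{\min}$ for $f_1$&$T_{\min}$ for $f_2$\\
\hline
$\alpha=0$&$\col(0,1)$&$(2,4)$&4&2\\
$\alpha\ne0,\ \beta=0$&$\col(\alpha,-5s)$&$(2,4)$&2&4\\
$\alpha\beta\ne0$&none&$(4,4)$&4&4\\
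\hline
\end{tabular}
\end{center}

This example also shows that the equality in Theorem~\ref{thm:var} can fail for smooth coefficients. Let $\beta=0$, and let $\alpha(z)\not\equiv0$ be smooth with support in $|z-\frac35|\le\epsilon$. Put $I_z(s)=\int_z^1\alpha(\zeta)\e^{5s(1-\zeta)}\dd\zeta$. Then
\[
\Psi a=\col\big(\e^{s(1-z)}a_1,\ \e^{2s(1-z)}a_2,\ \e^{-3s(1-z)}(I_za_2-a_1)\big).
\]
For small $\epsilon$, the independent functions $\e^{-2s}\col(0,1)$ and $\e^{-(3+5\epsilon)s}\col(I_0,1)$ are $(3+5\epsilon)$-bounded. Thus $\kappa_2\le3+5\epsilon<T_*$, although the system is nondegenerate.

\section{Concluding remarks}
Solvability exactly at a critical time has not been decided. For spatially varying coefficients, Theorem~\ref{thm:main} applies in full, but only the largest critical time has been computed, and only for nondegenerate analytic systems. The last example shows that this time can depend on where a smooth coupling is located.

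The thresholds for bounded disturbances remain finite on the shorter windows, but no estimate of their size has been given. Their growth as $T$ approaches a critical time from above would quantify the trade-off between speed and robustness observed in \cite{FD}.

\appendix
\section{Determination of the wave amplitudes (proof of Lemma~\ref{lem})}\label{app}
The proof adapts the classical asymptotic integration of ODEs with a large parameter (see \cite{Was}) to the integral term. Throughout, $|s|$ is large.

\subsection{An auxiliary boundary value problem}
Fix a sign $\pm$, and let $\gamma=0$ or $\gamma=\gamma_j$ with $\pm\gamma_j>0$. For $\pm\Re s>-1$ consider
\begin{equation}\label{bvp}
p'=s(\Gamma-\gamma I)p+Ap+\mathcal D_sp+h,\qquad
(\mathcal D_sp)(z)=\int_0^z\e^{-s\int_\zeta^z\gamma}D(z,\zeta)p(\zeta)\dd\zeta.
\end{equation}
Put $z_i=1$ if $\pm(\gamma_i-\gamma)>0$ and $z_i=0$ otherwise. Then $\mathcal D_s$ and
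\[
(\mathcal G_sh)_i(z)=\int_{z_i}^z\e^{s\int_{\bar z}^z(\gamma_i-\gamma)}h_i(\bar z)\dd\bar z
\]
are uniformly bounded operators on $(C[0,1])^{n_x}$. Since $K\Gamma-\Gamma K=A$, the substitution $p=(I+K/s)q$ turns \eqref{bvp} into
\[
q'=s(\Gamma-\gamma I)q+\mathcal D_sq+\mathcal N_sq+(I+K/s)^{-1}h,\qquad\|\mathcal N_s\|=O(1/s).
\]

The $i$th entry of $\mathcal G_s\mathcal D_sq$ is a double integral of $e_i^\top D(\bar z,\zeta)q(\zeta)$ against the bounded function $\exp(s\int_{\bar z}^z(\gamma_i-\gamma)-s\int_\zeta^{\bar z}\gamma)$. The logarithmic derivative of this function with respect to $\bar z$ is $-s\gamma_i(\bar z)\ne0$. An integration by parts in $\bar z$ for fixed $\zeta$ therefore gives $\|\mathcal G_s\mathcal D_s\|=O(1/s)$.

Hence a Neumann series solves \eqref{bvp} uniquely for prescribed values $q_i(z_i)$. For $q_i(z_i)=0$, the solution satisfies $\|p\|\le C\|h\|$ and is holomorphic in $s$ if $h$ is. Because $\|p-q\|=O(1/s)\|p\|$, every solution satisfies
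\begin{equation}\label{apriori}
\|p\|\le C\big(\|h\|+\max_i|p_i(z_i)|\big).
\end{equation}

\subsection{Proof of part (i)}
Take $\gamma=\gamma_j$, with $s\in S_{\rm r}$ if $j\le n_-$ and $s\in S_{\rm l}$ otherwise. Insert $\sum_{k\le N}\ell_j^ks^{-k}$ into \eqref{bvp} with $h=0$, and integrate $\mathcal D_s\ell_j^k$ by parts $N-k$ times. The contributions of the upper limit are those appearing in \eqref{formal}. The contributions of the lower limit have the form $\e^{-s\int_0^z\gamma_j}O(1/s)$. By \eqref{formal}, the remaining residual is $O(|s|^{-N})$, and it is removed by solving \eqref{bvp}. This yields holomorphic functions $\ell_j=\sum_{k\le N}\ell_j^ks^{-k}+O(|s|^{-N})$ and $b_j=O(1/s)$, uniformly in $z$, with
\begin{equation}\label{mode}
\ell_j'=s(\Gamma-\gamma_jI)\ell_j+A\ell_j+\mathcal D_s\ell_j+\e^{-s\int_0^z\gamma_j}b_j.
\end{equation}
Define the rows of $R_\pm$ as $\ell_j^\top(1,s)V$.

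The function $\check x=\e^{-s\theta_j}\ell_j$ solves $\check x'=(s\Gamma+A)\check x+\mathcal D\check x+\e^{-s\theta_j(0)}b_j$. Integrate $(\check x^\top\Psi a)'$ over $[0,1]$. The terms with $\Gamma$, $A$ and $\mathcal D$ cancel, which leaves
\begin{equation}\label{amp}
\e^{s\theta_j(0)}\ell_j^\top(1,s)Va
=\ell_j^\top(0,s)\Psi(0,s)a+\int_0^1b_j^\top\Psi a\dd z
=e_j^\top\Psi(0,s)a+O(1/s)\|\Psi a\|.
\end{equation}
Together with $\Psi(1,s)=V$, this proves the lower bound for $\|\Psi a\|$ in \eqref{E}.

For the upper bound, note that $\Psi(1-z,s)a$ solves an equation of the form \eqref{bvp} with $\gamma=0$, $h=0$ and the coefficients $\Gamma(1-z)$, $A^\top(1-z)$ and $D^\top(1-\zeta,1-z)$. By \eqref{apriori},
\[
\|\Psi a\|\le C\Big(|a|+\max_{j:\,\pm\gamma_j>0}|e_j^\top\Psi(0,s)a|\Big)\quad\text{for }\pm\Re s\ge0.
\]
Inserting \eqref{amp} and absorbing the term $O(1/s)\|\Psi a\|$ completes the proof of \eqref{E}.

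\subsection{Proof of part (ii)}
Fix $j$, and let $g$ range over $-\gamma_j$ and $\gamma_i-\gamma_j$, $i\ne j$. Extend the coefficients holomorphically to a convex neighbourhood of $[0,1]$ on which $|\Re g|\ge g_0>0$ and $|g'|\le g_1$. The $\ell_j^k$ extend to the same set. Choose $M>g_1/g_0$, and then $\epsilon>0$ so small that this neighbourhood contains
\[
\Omega=\{z\in\C:0\le\Re z\le1,\ |\Im z|\le\epsilon\e^{-M\Re z}\}.
\]
Put $z_g=-\ii\epsilon$ if $g>0$ on $[0,1]$, and $z_g=\ii\epsilon$ otherwise. Join $z_g$ to $z\in\Omega$ by following the curved boundary up to the real part $\Re z$ and then moving vertically.

Along these paths $\Im(g\dd\zeta)\ge c_0|\mathrm d\zeta|$ with some $c_0>0$. On the vertical part this follows from $|\Re g|\ge g_0$. On the curved part, parametrized by $t=\Re\zeta$, the bound $|\Im g|\le g_1\epsilon\e^{-Mt}$ gives $\Im(g\dd\zeta)\ge\epsilon\e^{-Mt}(Mg_0-g_1)\dd t$. Hence, for small $\delta$ and $s\in S_0$,
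\begin{equation}\label{prog}
\Re(sg\dd\zeta)\le-c_1|s|\,|\mathrm d\zeta|,\qquad c_1>0.
\end{equation}

Work in the Banach space of functions that are continuous on $\Omega$ and holomorphic in its interior, and take $\gamma=\gamma_j$. In $\mathcal D_s$ replace the lower limit by $z_{-\gamma_j}$. In $\mathcal G_s$ take $z_i=z_{\gamma_i-\gamma_j}$ for $i\ne j$ and $z_j=1$. By \eqref{prog}, the new $\mathcal D_s$ and the entries $i\ne j$ of $\mathcal G_s$ have norm $O(1/s)$, while the $j$th entry of $\mathcal G_s$ is bounded. As $A_{jj}=0$, the operator $\mathcal G_s(A+\mathcal D_s)$ is bounded and its square has norm $O(1/s)$. Thus the modified equation \eqref{bvp} has a solution with $\|p\|\le C\|h\|$ that depends holomorphically on $s\in S_0$.

The construction in part (i) can now be repeated. It gives \eqref{mode} on $\Omega$, with $z_{-\gamma_j}$ in place of $0$ in both $\mathcal D_s$ and the exponential factor. Restrict this equation to $z\in[0,1]$ and split these integrals at $0$. By \eqref{prog} on the segment from $z_{-\gamma_j}$ to $0$, the additional part of $\mathcal D_s\ell_j$ and the forcing term both have the form $\e^{-s\int_0^z\gamma_j}O(1/s)$. Hence \eqref{mode} holds in its original form on $[0,1]$ for every $j$ and all $s\in S_0$. The identity \eqref{amp} follows as before and gives the required lower bound. \qed

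\end{document}
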